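\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{A short proof of the discrepancy principle\\
for the dynamical systems method\\
for linear finite-rank equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Dynamical Systems Method (DSM) $\dot u=-P(Au-f_\delta)$ is considered for a
solvable linear equation $Au=f$ with data of noise level $\delta$. Here $A$ and $P$
are bounded, $A$ has finite rank, $PA$ and $AP$ are selfadjoint and nonnegative, $PA$
and $A$ have the same null space, and the initial value is orthogonal to this space.
A short elementary proof is given of the theorem of Hoang and Ramm that this method,
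stopped by the discrepancy principle, converges to the minimal-norm solution.
The proof also covers their iterative scheme and yields the error bound
$O(\delta\ln\frac1\delta)$.
\end{abstract}

\section{Introduction}

Consider a solvable equation
\begin{equation}
\label{eq}
Au=f
\end{equation}
in a real Hilbert space $H$. The operator $A\ne0$ is linear and bounded, with range
$R(A)$ and null space $\N:=\N(A)$. Let $y$ be the solution of minimal norm, so that
$Ay=f$ and $y\perp\N$. The task is to approximate $y$ from data $f_\delta$ satisfying
$\|f_\delta-f\|\le\delta$. Regularization methods for this task are treated in
\cite{EHN} and \cite{M}, and the DSM is developed in \cite{R}.

Hoang and Ramm \cite{HR} approximate $y$ by the solution of the linear Cauchy problem
\begin{equation}
\label{dsm}
\dot u_\delta(t)=-P(Au_\delta(t)-f_\delta),\qquad u_\delta(0)=u_0,
\end{equation}
where the bounded linear operator $P$ and the element $u_0$ do not depend on $\delta$.
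With $T:=PA$ and $Q:=AP$, their hypotheses, including the standing ones from their
introduction, are
\begin{equation}
\label{hyp}
T=T^*\ge0,\quad Q=Q^*\ge0,\quad \N(T)=\N,\quad
\operatorname{rank}T<\infty,\quad u_0\perp\N.
\end{equation}
Their main result \cite[Theorem 3]{HR} is a discrepancy principle: if $1<C<2$ and
$\|Au_0-f_\delta\|>C\delta$, then $\|Au_\delta(t)-f_\delta\|$ equals $C\delta$ at
exactly one time $t_\delta$, and $u_\delta(t_\delta)\to y$ as $\delta\to0$. Its
counterpart for iterations is \cite[Theorem 5]{HR}.

The proof in \cite{HR} is the only earlier one for general $P$ that we know. It
obtains $t_\delta$ from an integral representation of $u_\delta$ and commutation
formulas for $e^{-tT}$ and $e^{-tQ}$. One argument by contradiction gives uniqueness.
A second one, after a comparison with the trajectory for exact data, gives
$t_\delta\to\infty$. Then $\delta t_\delta\to0$ is established, and a separate theorem
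on {\it a priori} stopping is applied. For $P=A^*$, and without any rank restriction,
the last steps can be replaced by monotonicity of the error on $[0,t_\delta]$, see
\cite{HRg}. This monotonicity can fail under \eqref{hyp} (Section~\ref{ex1}).

This paper contains: 1) a direct proof of the discrepancy principle under
\eqref{hyp}, valid for every $C>1$ and giving the rate $O(\delta\ln\frac1\delta)$;
2) the same for the iterative scheme; 3) examples showing that for \eqref{dsm} this
rate cannot be improved in general, and that finite rank cannot be relaxed to
compactness.

The proof rests on two identities. The first, \eqref{res}, writes the squared
residual as a constant plus a finite sum of decaying exponentials. Existence,
uniqueness and a bound for $t_\delta$ are read off from it. The residual controls the
part of the error in $\N^\perp$, and the second identity, \eqref{drift}, gives the
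part in $\N$ exactly. The trajectory for exact data, the relation $t_\delta\to\infty$,
the {\it a priori} theorem and the operator exponentials are not needed. The tools are
the diagonalization of a symmetric matrix and scalar linear differential equations.

The ingredients have precedents. Expanding the residual in eigenvectors is classical,
and for $P=A^*$ it is used in \cite[Section 3.1]{HRg} to compute $t_\delta$. The bound
$\|A(u_\delta(t_\delta)-y)\|\le(C+1)\delta$ is a standard step in work on the
discrepancy principle, see \cite{EHN}. The idea of bounding $t_\delta$ from above by
means of the stopping equation is already in \cite{HR}. Higham and Knight \cite{HK},
studying rounding errors in stationary iterations for singular systems, observed that
the null-space part of the error can grow linearly and does no harm when the iteration
converges quickly. The same mechanism is at work here.

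Section~\ref{main} contains the theorems and their proofs. The examples, on which the
proofs do not depend, are in Section~\ref{examples}.

\section{Formulation and proofs}
\label{main}

Assume \eqref{hyp}. Since $T$ has finite rank and $\N(T)=\N$, the spaces $\N^\perp$
and $R(A)$ are finite-dimensional. As $A$ is injective on $\N^\perp$, there is a
constant $M$ such that $\|x\|\le M\|Ax\|$ for $x\in\N^\perp$. If $P_\N$ denotes the
orthogonal projector onto $\N$, then the choice $x=w-P_\N w$ gives
\begin{equation}
\label{split}
\|w\|\le M\|Aw\|+\|P_\N w\|,\qquad w\in H.
\end{equation}

The operator $Q=AP$ maps $R(A)$ into itself and is injective there. Indeed, $QAx=0$
implies $\|Tx\|^2=\langle PQAx,x\rangle=0$, and so $Ax=0$. Since $Q=Q^*\ge0$, there is
an orthonormal basis $\phi_1,\dots,\phi_m$ of $R(A)$ with
$$
Q\phi_j=\lambda_j\phi_j,\qquad 0<\lambda_1\le\dots\le\lambda_m\le\|Q\|.
$$
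Fix $C>1$ and write
$$
c_j:=\langle Au_0-f_\delta,\phi_j\rangle,\qquad
d:=\operatorname{dist}(f_\delta,R(A)),\qquad
L_\delta:=\ln\frac{\|Au_0-f_\delta\|}{\delta\sqrt{C^2-1}}.
$$
For every $u\in H$, the component of $Au-f_\delta$ orthogonal to $R(A)$ has norm $d$,
and $d\le\delta$ because $f\in R(A)$. In both theorems below
$C\delta<\|Au_0-f_\delta\|\le\|Au_0-f\|+\delta$, so $L_\delta$ is positive and is
$O(\ln\frac1\delta)$ as $\delta\to0$.

\subsection{Discrepancy principle}

\begin{thm}
\label{thm1}
Assume \eqref{hyp}, $C>1$ and $\|Au_0-f_\delta\|>C\delta$, and let $u_\delta$ solve
\eqref{dsm}. Then there is exactly one $t_\delta>0$ with
$\|Au_\delta(t_\delta)-f_\delta\|=C\delta$, and
\begin{equation}
\label{est}
t_\delta\le\frac{L_\delta}{\lambda_1},\qquad
\|u_\delta(t_\delta)-y\|\le M(C+1)\delta+\|P_\N P\|\,t_\delta\,\delta.
\end{equation}
In particular, $\|u_\delta(t_\delta)-y\|=O(\delta\ln\frac1\delta)\to0$ as $\delta\to0$.
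\end{thm}

\begin{proof}
The residual $v:=Au_\delta-f_\delta$ satisfies $\dot v=-Qv$. Since $Q=Q^*$, this gives
$\langle v(t),\phi_j\rangle=c_je^{-\lambda_jt}$, and therefore
\begin{equation}
\label{res}
\|v(t)\|^2=d^2+\sum_{j=1}^m c_j^2e^{-2\lambda_jt}.
\end{equation}
Because $\|v(0)\|>C\delta>d$, some $c_j$ is nonzero. So the continuous function
$\|v(t)\|$ decreases strictly to $d$ and takes the value $C\delta$ exactly once. At
that time \eqref{res} gives
$C^2\delta^2\le\delta^2+\|v(0)\|^2e^{-2\lambda_1t_\delta}$, which is the first
inequality in \eqref{est}.

The error $w:=u_\delta-y$ satisfies $\dot w=-Tw+P(f_\delta-f)$. Since
$P_\N T=(TP_\N)^*=0$ and $P_\N w(0)=0$, it follows that
\begin{equation}
\label{drift}
P_\N w(t)=t\,P_\N P(f_\delta-f).
\end{equation}
Moreover, $\|Aw(t_\delta)\|=\|v(t_\delta)+f_\delta-f\|\le(C+1)\delta$. Inserting this
and \eqref{drift} into \eqref{split} gives the second inequality in \eqref{est} and
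completes the proof of Theorem~\ref{thm1}.
\end{proof}

\subsection{Discrepancy principle for the iterative scheme}

For a fixed step $h>0$, the scheme of \cite{HR} starts from $u_0$ and sets
\begin{equation}
\label{iter}
u_{n+1}=u_n-hP(Au_n-f_\delta),\qquad n\ge0.
\end{equation}
If $h\|Q\|<2$, then $0<h\lambda_j<2$, so we can fix $q\in(0,1)$ with
$|1-h\lambda_j|\le q$ for all $j$.

\begin{thm}
\label{thm2}
Assume \eqref{hyp}, $C>1$, $\|Au_0-f_\delta\|>C\delta$ and $h\|Q\|<2$. Then there is
exactly one $n_\delta\ge1$ for which the iterates \eqref{iter} satisfy
\begin{equation}
\label{stop}
\|Au_{n_\delta}-f_\delta\|\le C\delta<\|Au_{n_\delta-1}-f_\delta\|,
\end{equation}
and
\begin{equation}
\label{estn}
n_\delta\le1+\frac{L_\delta}{\ln(1/q)},\qquad
\|u_{n_\delta}-y\|\le M(C+1)\delta+\|P_\N P\|\,hn_\delta\,\delta.
\end{equation}
In particular, $\|u_{n_\delta}-y\|=O(\delta\ln\frac1\delta)\to0$ as $\delta\to0$.
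\end{thm}

\begin{proof}
The residuals $v_n:=Au_n-f_\delta$ satisfy $v_{n+1}=(I-hQ)v_n$. Hence, with $0^0:=1$,
$$
\|v_n\|^2=d^2+\sum_{j=1}^m c_j^2(1-h\lambda_j)^{2n}.
$$
Thus $\|v_n\|$ is nonincreasing, starts above $C\delta$, and tends to $d<C\delta$. So
exactly one index satisfies \eqref{stop}. Taking $n=n_\delta-1$ gives
$C^2\delta^2<\delta^2+\|v_0\|^2q^{2(n_\delta-1)}$, and the first inequality in
\eqref{estn} follows.

The errors $w_n:=u_n-y$ satisfy $w_{n+1}=w_n-hTw_n+hP(f_\delta-f)$. Since $P_\N T=0$
and $P_\N w_0=0$, we get $P_\N w_n=nh\,P_\N P(f_\delta-f)$. By \eqref{stop},
$\|Aw_{n_\delta}\|\le(C+1)\delta$. Now \eqref{split} gives the second inequality in
\eqref{estn} and completes the proof of Theorem~\ref{thm2}.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} contain Theorems 3 and 5 of \cite{HR}, respectively.

\section{Examples}
\label{examples}

\subsection{The logarithm is needed}
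\label{ex1}

Take $H=\mathbb{R}^2$, $A=\operatorname{diag}(1,0)$, $P=I$, $u_0=0$, $y=f=(1,0)$ and
$f_\delta=(1,\delta)$. Then \eqref{hyp} holds, and
$$
u_\delta(t)=(1-e^{-t},\,t\delta),\qquad
\|Au_\delta(t)-f_\delta\|^2=\delta^2+e^{-2t}.
$$
For small $\delta$ this gives $t_\delta=-\ln(\delta\sqrt{C^2-1})$ and
$\|u_\delta(t_\delta)-y\|\ge\delta t_\delta$. So the order $\delta\ln\frac1\delta$ in
Theorem~\ref{thm1} is attained. For $C\le1$ no stopping time exists, so the condition
$C>1$ cannot be weakened. Finally, the squared error $e^{-2t}+t^2\delta^2$ has
derivative $2\delta^2(t_\delta-C^2+1)$ at $t_\delta$. This is positive for small
$\delta$, so the error begins to grow before the method is stopped.

\subsection{Compactness is not enough}

Let $\psi_0,\psi_1,\dots$ be an orthonormal basis of $H$, and define
$$
A\psi_0=0,\quad P\psi_0=\psi_0,\qquad
A\psi_j=2^{-j}\psi_j,\quad P\psi_j=4^{-j}\psi_j,\quad j\ge1.
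$$
Take $u_0=0$, $y=\sum_{j\ge1}2^{-j}\psi_j$, $f=Ay$ and $f_\delta=f+\delta\psi_0$. The
operators $A$ and $P$ are compact, and every condition in \eqref{hyp} other than
finite rank holds. For the solution of \eqref{dsm},
$$
\|Au_\delta(t)-f_\delta\|^2=\delta^2+\sum_{j\ge1}16^{-j}e^{-2t/8^j},\qquad
\langle u_\delta(t)-y,\psi_0\rangle=t\delta.
$$
Let $C>1$ and $\delta=4^{-k}/(eC)$ with an integer $k\ge1$. The norm of the residual
decreases strictly to $\delta$, and the term $j=k$ shows that it still exceeds
$C\delta$ at $t=8^k$. Hence $t_\delta$ exists, $t_\delta>8^k$, and
$$
\|u_\delta(t_\delta)-y\|\ge\delta t_\delta>\frac{2^k}{eC}\to\infty,\qquad k\to\infty.
$$

\subsection{The stopping index may stay bounded}

Take $H=\mathbb{R}$, $A=P=I$, $h=1$, $u_0=0$ and $f=1$. Then $u_1=f_\delta$, so
$n_\delta=1$ for all small $\delta$. The proof of Theorem 5 in the arXiv version of
\cite{HR} derives $hn_\delta\to\infty$ by inverting $I-hQ$, and it treats the first
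inequality in \eqref{stop} as an equality. Neither step is available in this example.
The proof of Theorem~\ref{thm2} uses neither, and it confirms that theorem as stated.

\section{Concluding remark}

In \eqref{est} and \eqref{estn} the stopping time affects the error only through the
term containing $P_\N P$. This operator vanishes for $P=A^*$, and also for
$P=(A^*A+aI)^{-1}A^*=A^*(AA^*+aI)^{-1}$, $a>0$, which is the choice made in the
computations of \cite{HR}. In these cases the error in both theorems is at most
$M(C+1)\delta$. All these rates refer to a fixed finite-rank operator. The constants
$M$ and $1/\lambda_1$ can be very large for an ill-conditioned system, and no
uniformity under refinement of a discretization is claimed.

\end{document}
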